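\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Stopping games in continuous time without path regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study $N$-player non-zero-sum stopping games in continuous time in which the players share one filtration, observe each other's stops, and receive bounded payoffs that depend on all $N$ stopping times. Suppose that each player's own time enters her payoff through the stopped value of a progressively measurable process, by means of a function from a bounded symmetric class $\Phi$. We show that all such games have mixed $\eps$-Nash equilibria for every $\eps>0$ if and only if $\Phi$ is relatively weakly compact in $\ell^\infty$ when $N=2$, and if and only if $\Phi$ is relatively norm compact when $N\geq3$. No path regularity is assumed. We also show that right continuity of the payoffs yields pure $\eps$-equilibria for two players, but does not yield even mixed ones for three.
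\end{abstract}
\maketitle

\section{Introduction}
Let $N$ players observe the same filtration and each other's actions. Each player stops at most once, may revise her plan whenever somebody else stops, and receives a bounded payoff $U^i(t_1,\dots,t_N,\omega)$. Zhou obtained pure $\eps$-Nash equilibria in this game, first for two players \cite{Z1} and then for $N$ players \cite{Z2}, when $\Omega$ is countable and the payoffs are uniformly continuous in time. In \cite{Z1} he expects existence to persist more generally, provided that right continuity is kept.

We show that what matters is compactness rather than continuity in time, and that the kind of compactness depends on the number of players. Suppose that by stopping at time $t$ player $i$ acquires the current value $\xi^i_t\in A$ of a progressively measurable process. Suppose also that, for fixed $\omega$ and fixed times of the others, her payoff is a function of this value taken from a bounded class $\Phi=-\Phi$. Our main result, Theorem \ref{t2}, says that mixed $\eps$-equilibria exist in all these games exactly when
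\begin{itemize}
\item $\Phi$ is relatively \emph{weakly} compact in $\ell^\infty(A)$, if $N=2$;
\item $\Phi$ is relatively \emph{norm} compact in $\ell^\infty(A)$, if $N\geq3$.
\end{itemize}
The processes need not have one-sided limits anywhere. The dependence on the other players' times need only be measurable, and nothing is assumed at infinity. For instance, the existence result covers every bounded Borel-dependent exercise constraint in games with payoffs $f^i(\xi^1_{t_1},\dots,\xi^N_{t_N})$, where $f^i$ is continuous on a compact metric space: exercise may be confined to fixed dates or to the zeros of a Brownian motion, with a default value at other times. Mixing cannot be avoided, since $\xi^i_t=1_{\{t=0\}}$ produces matching pennies.

We also settle the role of right continuity (Theorem \ref{t3}). For two players Zhou's expectation is correct, in pure strategies and on any probability space. For three players it fails, even in mixed strategies.

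For Dynkin games, which end at the first stop, Laraki and Solan \cite{LS} proved existence for two players with right continuous payoffs. Laraki, Solan and Vieille \cite{LSV} gave a three-player counterexample. Hamad\`ene and Zhang \cite{HZ} and Hamad\`ene and Hassani \cite{HH} found exact pure equilibria for regular payoffs when the tie payoff lies between the leader's and the follower's. See \cite{SST} for recent progress in discrete time. Our method gives mixed $\eps$-equilibria for $N$-player Dynkin games with arbitrary tie payoffs, whenever a c\`adl\`ag process lies above the leader's payoff and below the follower's.

The idea of deterring deviations by zero-sum punishments comes from \cite{LS,Z1}; as there, we do not claim subgame perfection. The iteration in Section \ref{s7} is modelled on \cite{HZ}. Total boundedness and the larger-number game are familiar from static minimax theory \cite{W,HLM,H}. The main step here is Proposition \ref{p1}. It handles arbitrary ties and irregular payoffs by comparing equilibrium payoffs with a multiple stopping problem, and by randomizing just before predictable times.

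Section \ref{s2} states the results, and Section \ref{s3} contains two lemmas. Section \ref{s4} solves the game up to the first stop. Section \ref{s5} proves a general existence theorem, from which Section \ref{s6} derives the characterization. Section \ref{s7} treats right continuous payoffs.

\section{The setup and the main results}\label{s2}
Let $(\Omega,\cF,(\cF_t)_{t\in[0,\infty]},\PP)$ satisfy the usual conditions, with $\cF_\infty=\cF$. Let $\cT$ be the set of $[0,\infty]$-valued stopping times, and write $\E_\sigma=\E[\,\cdot\,|\cF_\sigma]$. We write $\sigma\prec\tau$ if $\sigma\leq\tau$, with strict inequality on $\{\sigma<\infty\}$. For $B\in\cF_\sigma$, the \emph{restriction} $\sigma_B$ equals $\sigma$ on $B$ and $\infty$ elsewhere. Relations between random variables hold almost surely. A c\`adl\`ag process is understood to have a limit at infinity.

Let $I=\{1,\dots,N\}$, $N\geq2$, and let $U^i:[0,\infty]^N\times\Omega\to[-1,1]$ be measurable. The time $\infty$ means never stopping. When convenient we list player $i$'s own time first in $U^i$. For $h\in\cT^J$ put $\bar h=\max_{j\in J}h_j$.

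\begin{definition}\label{d1}
A pure strategy of player $i$ is a collection of maps $\rho_J:\cT^J\to\cT$, $J\subset I\setminus\{i\}$, such that for $J\neq\emptyset$ we have $\rho_J(h)\succ\bar h$, and $\rho_J(h)=\rho_J(h')$ on $\{h=h'\}$. A mixed strategy is a finitely supported lottery over pure strategies.
\end{definition}

Here $\rho_\emptyset$ is the initial plan, and $\rho_J(h)$ is the plan after the players in $J$ have stopped at the times $h$. The players with the earliest plan stop, the others switch to their new plans, and so on. The outcome is a vector of stopping times. A stopping time is identified with the strategy that keeps to it regardless of what the others do.

As in \cite{BZ}, reactions are maps on stopping times. On a countable $\Omega$ this is the notion of \cite{Z1,Z2}, except that we do not require Borel measurability in the observed times.

\begin{definition}
A profile of independent mixed strategies is an $\eps$-equilibrium if no player can raise her expected payoff by more than $\eps$ by changing her strategy.
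\end{definition}

A bounded function $f(x,y)$ has the \emph{double limit property} if, for any sequences $(x_n)$ and $(y_m)$,
$$\lim_n\lim_mf(x_n,y_m)=\lim_m\lim_nf(x_n,y_m)$$
whenever both sides exist. By Grothendieck's criterion \cite{G}, this holds if and only if the set of functions $f(\cdot,y)$ is relatively weakly compact in $\ell^\infty$.

\begin{theorem}\label{t1}
In each of the following cases there is an $\eps$-equilibrium for every $\eps>0$.
\begin{itemize}
\item[(a)] For each $i$,
\begin{equation}\label{eF}
U^i(t,\omega)=F^i(\xi^i_{t_i}(\omega),t_{-i},\omega),
\end{equation}
where $(\xi^i_t)_{t\in[0,\infty]}$ is progressively measurable with values in a totally bounded pseudometric space $(A_i,d_i)$, and each $F^i(a,\cdot,\cdot)$ is measurable and bounded by $1$. Moreover, there are random variables $e_\delta$, decreasing to $0$ as $\delta\downarrow0$, such that $|F^i(a,\cdot,\omega)-F^i(b,\cdot,\omega)|\leq e_\delta(\omega)$ whenever $d_i(a,b)\leq\delta$.
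\item[(b)] $N=2$, and $U^1(\cdot,\cdot,\omega)$ and $U^2(\cdot,\cdot,\omega)$ have the double limit property for almost every $\omega$.
\item[(c)] Whenever $\theta=\min_jt_j<\infty$, we have $U^i(t)=Z^i_S(\theta)$ with $S=\{j:t_j=\theta\}$ and $Z^i_S$ progressively measurable. Moreover, there are bounded adapted c\`adl\`ag processes $R^i$ such that $Z^i_{\{i\}}\leq R^i\leq Z^i_S$ for all nonempty $S\not\ni i$.
\end{itemize}
\end{theorem}

Let $A$ be a measurable space, and let $\Phi=-\Phi$ be a nonempty set of measurable functions $A\to[-1,1]$. A \emph{$\Phi$-game} is a game of the form \eqref{eF}, on any filtered space, in which each $\xi^i$ is $A$-valued and progressively measurable, each $F^i(a,\cdot,\cdot)$ is measurable, and $F^i(\cdot,t_{-i},\omega)\in\Phi$ for all $(t_{-i},\omega)$.

\begin{theorem}\label{t2}
Every $N$-player $\Phi$-game has an $\eps$-equilibrium for every $\eps>0$ if and only if
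\begin{itemize}
\item[(i)] $\Phi$ is relatively weakly compact in $\ell^\infty(A)$, when $N=2$;
\item[(ii)] $\Phi$ is relatively norm compact in $\ell^\infty(A)$, when $N\geq3$.
\end{itemize}
\end{theorem}

The indicators of the points of an infinite discrete space, with their negatives, satisfy (i) but not (ii).

\begin{theorem}\label{t3}
Consider games in which every $U^i(\cdot,\omega)$ is jointly right continuous. If $N=2$, there is a pure $\eps$-equilibrium for every $\eps>0$. For $N=3$, there is such a game with no $\eps$-equilibrium for small $\eps$.
\end{theorem}

The counterexamples behind Theorems \ref{t2} and \ref{t3} are deterministic. Their proofs also apply to lotteries with infinite support.

Theorem \ref{t1} follows from a more general statement. Let $\Gamma(J,h)$ be the subgame in which the players in $J$ have stopped at $h\in\cT^J$. Put $\cT(h)=\{\sigma:\sigma\succ\bar h\}$ if $J\neq\emptyset$, and $\cT(h)=\cT$ otherwise. For $i\notin J$ and $\sigma\in\cT(h)$, suppressing $h$ in $U^i$, define
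\begin{align*}
X^i(\sigma)&=\essinf\{\E_\sigma U^i(\sigma,\tau):\tau_j\succ\sigma\text{ for all }j\},\\
Y^i(\sigma)&=\min_{S}\ \esssup_{\rho\succ\sigma}\ \essinf\{\E_\sigma U^i(\rho,\tau):\tau_j=\sigma\text{ for }j\in S,\ \tau_j\succ\sigma\text{ for }j\notin S\}.
\end{align*}
Here $j$ ranges over $I\setminus(J\cup\{i\})$, $S$ ranges over the nonempty subsets of this set, and $\min\emptyset=1$. Thus player $i$ can be held to $X^i$ if she stops alone, and she can secure $Y^i$ if others stop without her.

A \emph{grid} is a finite set $D\subset\cT$. We write $\{\sigma\notin D\}$ for the event that $\sigma$ is finite and differs from every member of $D$. A grid can be rearranged as $\theta_1\prec\dots\prec\theta_n$ without changing these events. The next condition is an approximate relative of Mokobodzki's condition.

\begin{assumption}\label{a1}
For every $(J,h)$, $i\notin J$ and $\eta>0$, there are a grid $D$ and a bounded adapted c\`adl\`ag process $R$ such that
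$$\E\Big[\big((X^i(\sigma)-R_\sigma)^++(R_\sigma-Y^i(\sigma))^+\big)1_{\{\sigma\notin D\}}\Big]\leq\eta,\qquad\sigma\in\cT(h).$$
\end{assumption}

\begin{theorem}\label{t4}
Under Assumption \ref{a1}, there is an $\eps$-equilibrium for every $\eps>0$.
\end{theorem}

\section{Two lemmas}\label{s3}
A \emph{family} assigns to each stopping time $\sigma$ an $\cF_\sigma$-measurable variable $L(\sigma)$, with $L(\sigma)=L(\sigma')$ on $\{\sigma=\sigma'\}$. Examples are $X^i$ and $Y^i$. The essential extrema over stopping times used below are taken over sets stable under countable pasting along $\cF_\sigma$-events. Hence they commute with conditional expectations and are attained up to any $\eta>0$.

\begin{lemma}\label{l1}
Let $L$ be a bounded family with $\E_\sigma L(\tau)\leq L(\sigma)$ for $\sigma\leq\tau$. Put $L_+(\sigma)=\esssup_{\tau\succ\sigma}\E_\sigma L(\tau)$.
\begin{itemize}
\item[(i)] There is a c\`adl\`ag supermartingale whose value at every $\sigma$ is $L_+(\sigma)$.
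\item[(ii)] For each $\eta>0$ there is a grid $D$ with $\E[(L-L_+)(\sigma)1_{\{\sigma\notin D\}}]\leq\eta$ for all $\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The family $L_+$ also has the supermartingale property. If $\sigma_n\downarrow\sigma\prec\tau$, the restriction of $\tau$ to $\{\tau>\sigma_n\}$ equals $\tau$ with probability tending to $1$. Hence $\E L_+(\sigma_n)\to\E L_+(\sigma)$. In particular, $t\mapsto L_+(t)$ has a c\`adl\`ag modification $M$, and $M_\sigma=L_+(\sigma)$ if $\sigma$ takes countably many values. For general $\sigma$, take such times $\sigma_n\downarrow\sigma$. Then $L_+(\sigma)\geq\lim_n\E_\sigma M_{\sigma_n}=M_\sigma$, and the two sides have equal expectations.

(ii) For a grid $\theta_1\prec\dots\prec\theta_n$ we have $\E L(\theta_{k+1})\leq\E L_+(\theta_k)$. So $\sum_k\E(L-L_+)(\theta_k)\leq2\|L\|_\infty$. Choose $D$ to maximize this sum up to $\eta$. Adding $\sigma$ to $D$ increases the sum by the quantity to be estimated.
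\end{proof}

\begin{lemma}\label{l2}
Call some members of $\cT(h)$ good. Suppose that each $\sigma\in\cT(h)$ with $\PP(\sigma<\infty)>0$ has a good restriction that is finite with positive probability. Then there is a collection $(\sigma_\alpha)$ of good times with $\PP(\sigma_\alpha=\sigma_\beta<\infty)=0$ for $\alpha\neq\beta$, such that for every $\sigma\in\cT(h)$ countably many of the events $\{\sigma=\sigma_\alpha\}$ cover $\{\sigma<\infty\}$.
\end{lemma}
\begin{proof}
By Zorn's lemma, take a maximal collection with the stated disjointness. Only countably many of the events $\{\sigma=\sigma_\alpha<\infty\}$ are non-null. If they left a non-null remainder, a further restriction of $\sigma$ could be added to the collection.
\end{proof}

Thus any choice of $\cF_{\sigma_\alpha}$-measurable variables extends by pasting to a family, defined on $\{\sigma<\infty\}$. Likewise, any choice of times $\tau_\alpha\succ\sigma_\alpha$ extends to a reaction map as in Definition \ref{d1}.

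\section{The game up to the first stop}\label{s4}
In this section we are given families $G_S=(G^i_S)_{i\in I}$ for $\emptyset\neq S\subset I$, families $X^i\leq G^i_{\{i\}}$, and a random vector $g$, all bounded by $1$. We also fix a \emph{fine} $\gamma>0$.

A \emph{scheme} is a grid $\theta_1\prec\dots\prec\theta_n$ together with $\cF_{\theta_k}$-measurable vectors $p_k\in[0,1]^N$ vanishing on $\{\theta_k=\infty\}$. If nobody has stopped earlier, player $i$ stops at $\theta_k$ with probability $p^i_k$, independently of the others. If the players in $S$ stop first, at time $\theta$, the payoff vector is $G_S(\theta)$. If nobody stops, it is $g$.

A player may deviate to a stopping time $\sigma$. She is then paid by the same rule, with one exception. If she stops first and alone at a time when the scheme gives her probability zero, the stop is \emph{unauthorized} and she receives $X^i(\sigma)-\gamma$.

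A scheme \emph{from} $\kappa$ uses only times $\geq\kappa$, and a scheme \emph{after} $\kappa$ uses only times $\succ\kappa$. The same restrictions apply to deviations. The \emph{value} $V$ of the scheme is its expected payoff vector given $\cF_\kappa$. Its \emph{regret} is
$$\max_i\sup_\sigma\E\Big[\big(\E_\kappa[\text{payoff of $i$ when she deviates to }\sigma]-V^i\big)^+\Big].$$

Given a scheme after $\kappa$ with value $V_+$, consider the finite game at $\kappa$ with payoff $G_S(\kappa)$ if $S\neq\emptyset$ stops and $V_+$ if nobody does. To \emph{prefix} $\kappa$ is to play a Nash equilibrium of this game at $\kappa$. The equilibrium can be chosen measurably, because the equilibrium correspondence has a closed graph and nonempty compact values. The result is a scheme from $\kappa$ whose regret is no larger.

\begin{proposition}\label{p1}
Let $T\leq T'$ be stopping times, and permit stopping only at the times in $(T,T')$, which we call admissible. Suppose that there are $\cF_T$-measurable $r^i\in[-1,1]$ such that, wherever $\sigma$ is admissible,
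$$X^i(\sigma)\leq r^i\leq G^i_S(\sigma)\qquad\text{for all nonempty }S\not\ni i.$$
Then there are schemes after $T$ with arbitrarily small regret.
\end{proposition}

The proof takes the rest of the section. Subtract $r^i$ from all payoffs of player $i$. The quantities $X^i,G^i_S,g^i$ now lie in $[-2,2]$, with $X^i\leq0\leq G^i_S$ for $i\notin S$. Put $W^i=G^i_{\{i\}}$. At non-admissible times, including $\infty$, set $X^i=W^i=-2$; prefixing such a time means that nobody stops.

Fix an integer $K\geq3/\gamma$. For $0\leq k\leq K$ define
$$L^{i,k}(\sigma)=\esssup_{\sigma\leq\sigma_1\prec\dots\prec\sigma_k}\E_\sigma\sum_{l=1}^kX^i(\sigma_l),\qquad\psi_k(v)=\min(kv+2,0).$$
Lemma \ref{l1} applies to $L^{i,k}$, and $L^{i,k}_+$ is the same supremum with $\sigma\prec\sigma_1$. Splitting according to whether $\sigma_1=\sigma$ gives
\begin{equation}\label{e1}
L^{i,k}=\max\big(L^{i,k}_+,\ X^i+L^{i,k-1}_+\big),\qquad k\geq1.
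\end{equation}
The \emph{deficit} of a scheme from $\kappa$ with value $V$ is the random variable
$$d=\max_{i,k}\big(L^{i,k}(\kappa)-\psi_k(V^i)\big)^+.$$
For a scheme after $\kappa$, use $L^{i,k}_+$ instead. The deficit is at most $2K$, and it vanishes on $\{\kappa=\infty\}$.

Suppose that $\kappa$ is prefixed, and let $\pi$ be the conditional probability that no player other than $i$ stops at $\kappa$. Comparing with her two pure actions gives
$$V^i\geq\pi V^i_+,\qquad V^i\geq\pi X^i(\kappa)-2(1-\pi).$$
These also hold at non-admissible times, where $\pi=1$. Therefore
$$kV^i+2\geq\pi(kV^i_++2),\qquad kV^i+2\geq\pi\big(X^i(\kappa)+(k-1)V^i_++2\big).$$
Since $X^i$ and the $\psi_k$ are nonpositive, it follows that
\begin{equation}\label{e2}
\psi_k(V^i)\geq\max\big(\psi_k(V^i_+),\ X^i(\kappa)+\psi_{k-1}(V^i_+)\big),\qquad k\geq1.
\end{equation}
By \eqref{e1} and \eqref{e2}, prefixing does not increase the deficit.

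The next lemma extends a scheme backwards across a predictable time.

\begin{lemma}\label{l3}
Let $\kappa\prec\zeta$, with $\zeta$ predictable. Suppose that a scheme from $\zeta$ has regret $\varrho$ and deficit $d$. For every $\delta>0$ there are a stopping time $q\geq\kappa$, with $q<\zeta$ on $\{\kappa<\infty\}$, and a scheme after $q$ with regret at most $\varrho+\delta$ and expected deficit at most $\E d+\delta$.
\end{lemma}
\begin{proof}
Take $q_m\uparrow\zeta$ with $q_m\geq\kappa$ and $q_m<\zeta$ on $\{\kappa<\infty\}$. Let $\cG=\bigvee_m\cF_{q_m}$. Then $\{\sigma<\zeta\}\in\cG$ for every $\sigma$. Let $v$ be the value of the given scheme, and put $\bar v=\E[v|\cG]$. Below, $o(1)$ denotes a term tending to $0$ in $L^1$ as $m\to\infty$, uniformly over deviations and other competing stopping times.

\textbf{Step 1: the best payoff just before $\zeta$.} Let $\widetilde W^i(\sigma)$ equal $W^i(\sigma)$ on $\{\sigma<\zeta\}$ and $-2$ elsewhere. The variables
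$$w^i_m=\esssup_{\sigma\succ q_m}\E_{q_m}\widetilde W^i(\sigma)$$
form a bounded supermartingale in $m$. Call its limit $w^i$. We claim that
\begin{equation}\label{e3}
\sup_{\sigma\succ q_m}\E\big(\widetilde W^i(\sigma)-w^i\big)^+\to0.
\end{equation}
Given $\sigma\succ q_m$ and $m'>m$, let $B=\{\sigma<q_{m'},\ \widetilde W^i(\sigma)>w^i_m\}$. Use $\sigma$ on $B$, and a nearly optimal time for $w^i_{m'}$ off $B$. This shows that
$$\E w^i_m\geq\E[\widetilde W^i(\sigma)1_B+w^i_{m'}1_{B^c}],$$
so $\E[(\widetilde W^i(\sigma)-w^i_m)1_B]\leq\E|w^i_m-w^i_{m'}|$. Letting $m'\to\infty$ proves \eqref{e3}.

Choose $\sigma^i_m\succ q_m$ with $\E\widetilde W^i(\sigma^i_m)\geq\E w^i_m-1/m$. By \eqref{e3}, $\widetilde W^i(\sigma^i_m)\to w^i$ in $L^1$. Fix an integer $M\geq8/\delta$. Since $q_m\uparrow\zeta$, we can choose $m=m_1<\dots<m_M$ so far apart that, on $\{w^i>-2\}$ and outside an event of probability $o(1)$, the times $\sigma^i_{m_l}$ are admissible and satisfy
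$$\sigma^i_{m_1}<\dots<\sigma^i_{m_M}<\zeta.$$

\textbf{Step 2: the scheme.} Let $B_i$ be the event that $i$ is the smallest index with $w^i>\bar v^i$, and let $B_0$ be the event that there is no such index. Choose $\cF_{q_m}$-measurable partitions $(B^m_i)_{i=0}^N$ with $\PP(B_i\triangle B^m_i)\to0$.

On $B^m_0$, nobody stops in $(q_m,\zeta)$. On $B^m_i$, player $i$ stops at $\sigma^i_{m_l}$, with $l$ uniform on $\{1,\dots,M\}$, and nobody else stops before $\zeta$. If one of her times is not admissible, not before $\zeta$, or not later than its predecessor, we discard it and all subsequent ones. In all cases the given scheme is used from $\zeta$ on. This defines a scheme after $q_m$, with probability $1/(M-l+1)$ at the $l$-th time.

Up to $o(1)$, its value $V$ satisfies
\begin{equation}\label{e4}
V^j=\max(w^j,\bar v^j)\ \text{ on }B_0\cup B_j,\qquad V^j\geq0\ \text{ elsewhere}.
\end{equation}

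\textbf{Step 3: the regret.} Let player $j$ deviate to $\sigma$. On $B^m_0\cup B^m_j$, she gets at most $\widetilde W^j(\sigma)$ if $\sigma<\zeta$. Otherwise her payoff given $\cF_\zeta$ is at most $v^j+\Delta$, where $\Delta\geq0$ and $\E\Delta\leq\varrho$. By \eqref{e3} and \eqref{e4}, on this event her payoff given $\cG$ is at most $V^j+\E[\Delta|\cG]+o(1)$.

On $B^m_i$ with $i\neq0,j$, compare the deviation with compliance for each value of $l$. Stopping before player $i$ replaces a nonnegative payoff by a nonpositive one. Stopping later changes nothing. A tie gains at most $4$, and it occurs for at most one $l$. Hence the regret is at most $\varrho+4/M+o(1)$.

\textbf{Step 4: the deficit.} Let $q_m\prec\sigma_1\prec\dots\prec\sigma_k$. The number $\nu$ of these times that precede $\zeta$ is $\cG$-measurable. By \eqref{e3}, each of the first $\nu$ terms $X^j(\sigma_l)$ is at most $\min(w^j,0)+o(1)$.

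The sum of the remaining terms is nonpositive, and its expectation given $\cF_\zeta$ is at most
$$L^{j,k-\nu}(\zeta)\leq(k-\nu)v^j+2+d.$$
So its expectation given $\cG$ is at most $(k-\nu)\min(\bar v^j,0)+2+\E[d|\cG]$. By \eqref{e4}, $V^j$ dominates both $\min(w^j,0)$ and $\min(\bar v^j,0)$ up to $o(1)$. Therefore
$$L^{j,k}_+(q_m)\leq kV^j+2+\E_{q_m}d+o(1).$$
As $L^{j,k}_+\leq0$, the deficit is at most $\E_{q_m}d+o(1)$. Take $q=q_m$ with $m$ large.
\end{proof}

Let $\Lambda$ be the predictable increasing process in the Doob--Meyer decomposition of $\sum_iL^{i,K}_+$ on $[0,\infty)$; see \cite{DM}. It satisfies $\E\Lambda_\infty<\infty$.

\begin{lemma}\label{l4}
Let $\kappa\leq q$, and suppose that $q<\infty$ and $\Lambda_q-\Lambda_\kappa\leq1$ on $\{\kappa<\infty\}$. Suppose that a scheme after $q$ has regret $\varrho$ and deficit $d$. For every $\delta>0$ there is a scheme after $\kappa$ with regret at most $\varrho+\E d+\delta$ and expected deficit at most $\E d+\delta$.
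\end{lemma}
\begin{proof}
We work on $\{\kappa<\infty\}$. For each $i$ and $k$, choose $k$ times that attain $L^{i,k}_+(\kappa)$ up to $\delta$. By Lemma \ref{l1}(ii), choose a grid off which $\sum_{i,k}(L^{i,k}-L^{i,k}_+)$ has expectation at most $\delta$ at every stopping time. Restrict all these times to $(\kappa,q]$, arrange them in order, and prefix them one by one, starting with the last.

Let $V(\sigma)$ be the payoff vector given $\cF_\sigma$ when nobody has stopped before $\sigma$. Let $V_+(\sigma)$ be the same when nobody stops at $\sigma$ either. Between grid points $V$ is a martingale. By \eqref{e2} and concavity, $\psi_k(V^i)$ is therefore a supermartingale on $(\kappa,q]$.

Let $\sigma_1\prec\dots\prec\sigma_k$ be the times chosen for $(i,k)$, and let $\nu$ of them be at most $q$. Applying \eqref{e2} at each of these $\nu$ times gives
\begin{align*}
\psi_k(V^i_+(\kappa))&\geq\E_\kappa\Big[\sum_{l\leq\nu}X^i(\sigma_l)+\psi_{k-\nu}(V^i_+(q))\Big]\\
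&\geq\E_\kappa\Big[\sum_{l\leq\nu}X^i(\sigma_l)+L^{i,k-\nu}_+(q)-d\Big]\geq L^{i,k}_+(\kappa)-\delta-\E_\kappa d.
\end{align*}
This proves the bound on the deficit.

Now let $\sigma\in(\kappa,q]$ be off the grid. Then
$$KV^i(\sigma)+2\geq\psi_K(V^i(\sigma))\geq\E_\sigma[L^{i,K}_+(q)-d]\geq L^{i,K}_+(\sigma)-1-\E_\sigma d.$$
On the other hand, summing \eqref{e1} over $k$ gives
$$KX^i(\sigma)\leq L^{i,K}_+(\sigma)+\sum_k(L^{i,k}-L^{i,k}_+)(\sigma).$$
Since $\gamma\geq3/K$, the positive part of $X^i(\sigma)-\gamma-V^i(\sigma)$ has expectation at most $\E d+\delta$ on the event considered.

Replace the payoff of an off-grid stop in $(\kappa,q]$ by $V^i(\sigma)$, and the payoff of any continuation past $q$ by $V^i_+(q)$. By backward induction along the grid, no deviation then yields more than $V^i_+(\kappa)$. The two replacements account for regret at most $\E d+\delta$ and $\varrho$, respectively.
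\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Put $\kappa_0=T$ and $\kappa_{l+1}=\inf\{t>\kappa_l:\Lambda_t-\Lambda_{\kappa_l}\geq1\}$. Then $\kappa_l\prec\kappa_{l+1}$. Moreover, $\kappa_{l+1}$ is predictable, being the debut of a predictable set that contains its debut. Let $b_n=\PP(\kappa_n<\infty)$. Since $b_n\leq\PP(\Lambda_\infty\geq n)$, we have $nb_n\to0$.

The scheme from $\kappa_n$ in which nobody stops has regret at most $4b_n$ and expected deficit at most $2Kb_n$. For $l=n-1,\dots,0$, apply Lemma \ref{l3} with $(\kappa,\zeta)=(\kappa_l,\kappa_{l+1})$, then apply Lemma \ref{l4}, and then prefix $\kappa_l$ if $l\geq1$. The expected deficit never exceeds $2Kb_n+2n\delta$. So the final regret is at most
$$4b_n+n(2Kb_n+2n\delta+2\delta).$$
Choose $n$ large and then $\delta$ small.
\end{proof}

\section{Proof of Theorem \ref{t4}}\label{s5}
We show by downward induction on $|J|$ that every $\Gamma(J,h)$ has an $\eps$-equilibrium for every $\eps>0$. The case $J=I$ is trivial. Fix $(J,h)$ and $\eta>0$. From now on the players are those outside $J$, and $O(\eta)$ has a constant depending only on $N$.

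\textbf{Step 1: play after the first stop.} Call $\sigma\in\cT(h)$ good if, for every nonempty set $S$ of players, the subgame in which $S$ has stopped at $\sigma$ has a mixed profile with the following property: on $\{\sigma<\infty\}$, no deviation gains more than $\eta$ given $\cF_\sigma$.

For an arbitrary $\sigma$, take $\eta'$-equilibria of these subgames. Two deviations can be pasted along an $\cF_\sigma$-event. Hence the essential supremum of a player's conditional gains, which is nonnegative, has expectation at most $\eta'$. By Markov's inequality with $\eta'$ small, the hypothesis of Lemma \ref{l2} holds.

Take $(\sigma_\alpha)$ from that lemma, and fix such a profile for each $(\alpha,S)$. The conditional payoffs of these profiles define families $G_S$. We have
\begin{equation}\label{e5}
X^i\leq G^i_{\{i\}},\qquad G^i_S\geq Y^i-\eta\quad(i\notin S).
\end{equation}
The first inequality holds because the others stop strictly later than $i$. The second holds because $i$ can keep to any stopping time $\rho\succ\sigma$.

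For each $(\alpha,i)$, choose also stopping times of the other players that attain $X^i(\sigma_\alpha)$ up to $\eta$. By pasting, they define a \emph{punishment} that holds $i$ to $X^i(\sigma)+\eta$ after she stops alone at any $\sigma$.

\textbf{Step 2: the scheme.} Take $R^i$ and grids from Assumption \ref{a1}. We may assume $|R^i|\leq1$. The successive times at which $R^i$ moves by more than $\eta$ are almost surely finite in number. Merge sufficiently many of them with the grids. We obtain $T_0\prec T_1\prec\dots\prec T_n\prec T_{n+1}=\infty$, where $T_0=\bar h$, or $T_0=0$ if $J=\emptyset$, such that Assumption \ref{a1} holds with error $O(\eta)$ for the grid $\{T_l\}$ and the step processes $r^i=R^i_{T_l}$ on $[T_l,T_{l+1})$.

Off this grid, replace $X^i$ by $X^i\wedge r^i$, and replace $G^i_S$ by $G^i_S\vee r^i$ for $i\notin S$. For each realization of the lotteries, the first stop is a stopping time. So by \eqref{e5} the replacement changes every expected payoff by $O(\eta)$.

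Work backwards through the intervals $(T_l,T_{l+1})$. On the last one, $g$ is the payoff when no remaining player stops. On each earlier one, $g$ is the value of the scheme already built from $T_{l+1}$. Apply Proposition \ref{p1} with $\gamma=\eta$ and regret at most $\eta/(n+1)$. Then prefix $T_l$, unless $l=0$ and $J\neq\emptyset$. The regrets add up to at most $\eta$. We thus have a scheme against which no deviation gains more than $O(\eta)$, for the original data and with no fine.

\textbf{Step 3: the strategies.} Round the probabilities in the scheme down to multiples of $1/M$. For large $M$ this changes the law of the first stop by at most $\eta$ in total variation. It can also make an authorized stop unauthorized, which only lowers the payoff of a deviation. Each player can now implement her part by a finite lottery over initial plans.

Outside an event of probability $\eta$, every finite grid point of the scheme equals one of finitely many $\sigma_\alpha$. After an unauthorized stop, the other players use the punishment. After any other first stop, by $S$ at one of these $\sigma_\alpha$, they use the profile chosen for $(\alpha,S)$, with independent lotteries. In the remaining cases they never stop. These cases are determined at the time of the first stop, so we obtain mixed strategies in the sense of Definition \ref{d1}.

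Their payoffs are within $O(\eta)$ of those of the scheme. By Step 1, a pure deviation with initial plan $\sigma$ earns at most $O(\eta)$ more than the deviation $\sigma$ from the scheme. Hence the profile is an $O(\eta)$-equilibrium. \qed

\section{Proofs of Theorems \ref{t1} and \ref{t2}}\label{s6}
\begin{lemma}\label{l5}
Let $(a_{nm})$ be uniformly bounded random variables. If the matrix $(a_{nm}(\omega))$ has the double limit property almost surely, then so does $(\E a_{nm})$.
\end{lemma}
\begin{proof}
Passing to subsequences, assume that weakly in $L^2$ we have $a_{nm}\to b_n$ as $m\to\infty$, $a_{nm}\to c_m$ as $n\to\infty$, $b_n\to b$ and $c_m\to c$. It suffices to show that $b=c$.

Apply Mazur's lemma in a weighted countable sum of copies of $L^2$. It lets us replace the $m$-th column, together with $c_m$, by a finite convex combination of columns of index at least $m$, so that $a_{nm}\to b_n$ for all $n$ and $c_m\to c$ almost surely. Then do the same with the rows. Now all four convergences hold almost surely.

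The convex hull of a relatively weakly compact set is relatively weakly compact, by the Krein--\v Smulian theorem. So by Grothendieck's criterion, both replacements preserve the double limit property for almost every $\omega$. Hence $b=c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We verify Assumption \ref{a1} for a player $i$, and drop the index $i$. If she is the only player left, take $R=1$.

\textbf{Case (a).} Fix a finite $\delta$-net of $A_i$. Let $\ell_t$ be the first point of the net within distance $\delta$ of $\xi_t$. For $a$ in the net put
$$Z^a(\sigma)=\essinf_{\tau_j\geq\sigma}\E_\sigma F(a,\tau),\qquad\Pi^a(\sigma)=\esssup_{\rho\geq\sigma}\PP(\ell_\rho=a\,|\,\cF_\sigma).$$
Lemma \ref{l1} applies to $-Z^a$ and $\Pi^a$. Write $Z^a_+=-(-Z^a)_+$; this is the same infimum over $\tau_j\succ\sigma$. Define the c\`adl\`ag process
$$R=\max_a\big(Z^a_+-2(1-\Pi^a_+)\big).$$
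On $\{\ell_\sigma=a\}$ we have $\Pi^a(\sigma)=1$ and $X(\sigma)\leq Z^a_+(\sigma)+\E_\sigma e_\delta$. Hence
$$X(\sigma)-R_\sigma\leq2\sum_a(\Pi^a-\Pi^a_+)(\sigma)+\E_\sigma e_\delta.$$
Next, $U(\rho,\tau)\geq F(a,\tau)-e_\delta-2\cdot1_{\{\ell_\rho\neq a\}}$. So for every $a$,
$$Y(\sigma)\geq Z^a(\sigma)-2(1-\Pi^a_+(\sigma))-\E_\sigma e_\delta.$$
Hence
$$R_\sigma-Y(\sigma)\leq\sum_a(Z^a_+-Z^a)(\sigma)+\E_\sigma e_\delta.$$
We may assume $e_\delta\leq2$. Choose $\delta$ small, and then choose a grid by Lemma \ref{l1}(ii).

\textbf{Case (b).} Only $J=\emptyset$ remains. Fix $\alpha<\beta$. For $T\in\cT$ let
\begin{align*}
x(T)&=\essinf\{\sigma\succ T:X(\sigma)\geq\beta\text{ on }\{\sigma<\infty\}\},\\
y(T)&=\essinf\{\theta\succ T:Y(\theta)\leq\alpha\text{ on }\{\theta<\infty\}\}.
\end{align*}
Both sets are closed under minima and restrictions. So $x(T)$ and $y(T)$ are decreasing limits of members of these sets, and are stopping times. Each is unchanged on an event where $T$ is unchanged. For $\sigma$ in the first set and $\theta$ in the second,
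\begin{equation}\label{e6}
\E_\sigma U(\sigma,\theta)\geq\beta\ \text{ on }\{\sigma<\theta\},\qquad\E_\theta U(\sigma,\theta)\leq\alpha\ \text{ on }\{\theta<\sigma\}.
\end{equation}

First, the event $B=\{x(T)=y(T)=T<\infty\}\in\cF_T$ is null. Indeed, take $\sigma_n\downarrow x(T)$ and $\theta_m\downarrow y(T)$ from the two sets. By \eqref{e6},
$$\liminf_n\E[U(\sigma_n,\theta_m)1_B]\geq\beta\PP(B),\qquad\limsup_m\E[U(\sigma_n,\theta_m)1_B]\leq\alpha\PP(B),$$
for each fixed $m$ and each fixed $n$, respectively. Lemma \ref{l5} forces $\PP(B)=0$.

Now put $T_0=0$, $T_{2l+1}=x(T_{2l})$ and $T_{2l+2}=y(T_{2l+1})$. By what we just showed, $T_l\prec T_{l+2}$. We claim that $B=\bigcap_l\{T_l<\infty\}$ is null as well.

Choose $\sigma_n\succ T_{2n}$ in the first set with $\PP(B,\ \sigma_n\geq T_{2n+3})\leq1/n$. Choose $\theta_m\succ T_{2m+1}$ in the second set with $\PP(B,\ \theta_m\geq T_{2m+4})\leq1/m$. The events $\{T_{2n}<\infty\}\in\cF_{\sigma_n}\cap\cF_{\theta_n}$ decrease to $B$. So by \eqref{e6}, there are $c_n\to0$ such that
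\begin{align*}
\E[U(\sigma_n,\theta_m)1_B]&\geq\beta\PP(B)-c_n\qquad(m\geq n+2),\\
\E[U(\sigma_n,\theta_m)1_B]&\leq\alpha\PP(B)+c_m\qquad(n\geq m+2).
\end{align*}
Lemma \ref{l5} again gives $\PP(B)=0$.

Thus the indicator $R^{\alpha,\beta}$ of $\bigcup_l[T_{2l+1},T_{2l+2})$ is c\`adl\`ag. Away from the times $T_l$, we have $X<\beta$ where it equals $0$, and $Y>\alpha$ where it equals $1$. Take $\alpha_k=-1+k\eta$ for $0\leq k\leq\lceil2/\eta\rceil$, and let
$$R=\max\big(\{\alpha_k:R^{\alpha_k,\alpha_k+\eta}=1\}\cup\{-1\}\big).$$
Then $X\leq R+2\eta$ and $R\leq Y$ away from the times $T_l$ of the finitely many levels. Outside an event of arbitrarily small probability, all of these times that are finite belong to one grid.

\textbf{Case (c).} If $J=\emptyset$, use $R^i$. Otherwise the payoff is an $\cF_{\bar h}$-measurable variable $c$ that later stops do not affect, and we use $R_t=c1_{\{t\geq\bar h\}}$.
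\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
If $\Phi$ is relatively norm compact, then $A$ is totally bounded for $d(a,b)=\sup_{\phi\in\Phi}|\phi(a)-\phi(b)|$. This supremum can be taken over a countable subset of $\Phi$, so the balls are measurable, and Theorem \ref{t1}(a) applies. If $N=2$ and $\Phi$ is relatively weakly compact, Theorem \ref{t1}(b) applies by Grothendieck's criterion.

For the converse we build deterministic games. Any further players are given constant payoffs and affect nobody. In both examples, player $i\in\{1,2\}$ obtains the index $n_i=n$ if she stops at $1/n$, where $n\geq3$ and $n\equiv i\pmod2$. At every other time she obtains $n_i=i$. Her process $\xi^i$ takes the value $a_{n_i}$, for points $a_n\in A$ chosen below. Put $j=3-i$.

Against any mixed strategies, player $i$ can make $\PP(n_i>n_j)$ arbitrarily close to $1$. She stops at $1/n$, with $n$ so large that the initial plan of $j$ is unlikely to lie in $(0,1/n]$.

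\textbf{$\Phi$ is not relatively weakly compact.} The double limit property fails. Using $\Phi=-\Phi$ and passing to subsequences, we find $\alpha<\beta$ and, for any $\delta>0$, sequences $a_n\in A$ and $\phi_m\in\Phi$ with
$$|\phi_m(a_n)-\beta|\leq\delta\quad(n>m),\qquad|\phi_m(a_n)-\alpha|\leq\delta\quad(n<m).$$
Let $U^i=\phi_{n_j}(a_{n_i})$. Since $n_1\neq n_2$, we have $U^1+U^2\leq\alpha+\beta+2\delta$. In an $\eps$-equilibrium each of the two players gets at least $\beta-\delta-\eps$. Hence $\beta-\alpha\leq4\delta+2\eps$, which fails for small $\delta$ and $\eps$.

\textbf{$N\geq3$, and $\Phi$ is relatively weakly compact but not relatively norm compact.} By the Eberlein--\v Smulian theorem, some sequence $\phi_m\in\Phi$ converges weakly to a function $\phi$ while staying away from it in norm. Choose $a_m$ with $|\phi_m(a_m)-\phi(a_m)|$ bounded away from $0$. Passing to a subsequence, and changing signs if necessary, assume $\phi(a_n)\to\alpha$ and $\phi_n(a_n)\to\alpha-c$ with $c>0$.

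Then $\lim_n\lim_m\phi_m(a_n)=\alpha$. Along a subsequence the other iterated limit exists, and it equals $\alpha$ by the double limit property. So for any $\delta>0$ a further subsequence satisfies
$$|\phi_m(a_n)-\alpha+c1_{\{m=n\}}|\leq\delta,\qquad m,n\geq0.$$
Player 3 obtains $n_3=n$ if she stops at an integer time $n\geq1$, and $n_3=1$ otherwise. Her process takes the value $a_{n_3}$. Put
$$U^3=-\phi_{n_1\wedge n_2}(a_{n_3}),\qquad U^i=\begin{cases}\phi_{n_3}(a_{n_i}),&n_3<n_j,\\ \phi_0(a_{n_i}),&\text{otherwise},\end{cases}\qquad i=1,2.$$
Player 3 knows $n_1\wedge n_2$ before time $1$, so she can ensure $n_3=n_1\wedge n_2$. In an $\eps$-equilibrium this event therefore has probability at least $1-(\eps+2\delta)/c$. On it, the one of players 1 and 2 with the smaller index gets at most $\alpha-c+\delta$. Hence
$$\E[U^1+U^2]\leq2\alpha-c+4\delta+\eps.$$
But $n_i>n_j$ implies $U^i\geq\alpha-\delta$, so each of the two gets at least $\alpha-\delta-\eps$. Thus $c\leq6\delta+3\eps$, which fails for small $\delta$ and $\eps$.
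\end{proof}

\section{Proof of Theorem \ref{t3}}\label{s7}
\subsection{Two players}
Fix $\eta\in(0,1)$, and write $j=3-i$. Put $R^i(\sigma)=\E_\sigma U^i(\sigma,\sigma)$. Using the times $\sigma+1/n$, right continuity gives $X^i\leq R^i\leq Y^i$. It also shows that $R^i(\mu_n)$ converges in $L^1$ along every decreasing sequence of stopping times. Define
$$H^i(\sigma,\theta)=X^i(\sigma)1_{\{\sigma<\theta\}}+Y^i(\theta)1_{\{\theta\leq\sigma\}},\qquad V^i(\sigma,\theta)=\esssup_{\sigma'\geq\sigma}\E_\sigma H^i(\sigma',\theta).$$
Call a pair $(\sigma^1,\sigma^2)$ \emph{settled} if $\PP(\sigma^1=\sigma^2<\infty)=0$ and, for $i=1,2$,
$$V^i(\sigma^i,\sigma^j)\leq X^i(\sigma^i)+\eta\quad\text{on }\{\sigma^i<\sigma^j\}.$$
The pair $(\infty,\infty)$ is settled.

Suppose that in a settled pair player $i$ can raise $\E H^i(\sigma^i,\sigma^j)$ by more than $5\eta$. Choose $\sigma'$ that maximizes $\E H^i(\cdot,\sigma^j)$ up to $\eta^2$. By Markov's inequality, the event
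$$\{\sigma'<\sigma^j,\ V^i(\sigma',\sigma^j)>X^i(\sigma')+\eta\}$$
has probability at most $\eta$. Let $\sigma^*$ be the restriction of $\sigma'$ to its complement. Then $\sigma^*$ is optimal up to $3\eta$.

Put $\mu=\sigma^1\wedge\sigma^2$. Replace $\sigma^i$ by $\sigma^*$ on $\{\sigma^*<\mu\}$, and keep it elsewhere. Because the old pair is settled, this loses at most $\eta$ relative to $\sigma^*$. So player $i$ gains more than $\eta$. The new pair is settled, and its minimum $\hat\mu$ is at most $\mu$.

Consider the bounded potential
$$\Xi=\sum_{k=1}^2\E\big[X^k(\mu)1_{\{\sigma^k<\sigma^{3-k}\}}+R^k(\mu)1_{\{\sigma^k\geq\sigma^{3-k}\}}\big].$$
The $k$-th integrand is at most $H^k(\sigma^k,\sigma^{3-k})$, and at most $R^k(\mu)$. The replacement changes the integrands only on $\{\hat\mu<\mu\}$. There the $i$-th becomes $X^i(\hat\mu)$, which is the new value of $H^i$, and the $j$-th becomes $R^j(\hat\mu)$. So $\Xi$ increases by at least
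$$\eta-\E|R^j(\hat\mu)-R^j(\mu)|.$$
Along an infinite sequence of replacements the last term would tend to $0$, which is impossible. Hence there is a settled pair in which neither player can raise $\E H^i$ by more than $5\eta$.

Give player $i$ the initial plan $\sigma^i$. If $j$ stops first at $\theta$, let $i$ use an $\eta$-optimal time for $Y^i(\theta)$ when $\theta=\sigma^j$, and an $\eta$-optimal time for $X^j(\theta)$ otherwise. Lemma \ref{l2}, with every time good, makes these choices into a strategy.

Let $W^i\geq X^i(\sigma^i)$ be the resulting payoff of $i$ given $\cF_{\sigma^i}$ on $\{\sigma^i<\sigma^j\}$. Put $e^i=\E[(W^i-X^i(\sigma^i))1_{\{\sigma^i<\sigma^j\}}]$. Compliance gives player $i$ at least $\E H^i(\sigma^i,\sigma^j)+e^i-\eta$. A deviation with initial plan $\sigma$ gives at most $\E H^i(\sigma,\sigma^j)+e^i+\eta$, because a tie pays $R^i\leq Y^i$. The profile is a pure $7\eta$-equilibrium.

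\subsection{Three players}
The game is deterministic. Its payoffs lie in $[-1,2]$ and can be rescaled. Let $I_n=[1/(n+1),1/n)$ for $n\geq1$. Call a time \emph{early} if it is less than $1$, and \emph{late} otherwise. The \emph{rank} of $t$ is $n$ if $t\in I_n$, is $\infty$ if $t=0$, and is $0$ if $t$ is late. Say that $t$ \emph{names} $s$ if $t\in[n,n+1)$ and $s\in I_n$ for some $n\geq1$.

Players $i=1,2$ are \emph{racers}, and $j=3-i$. Racer $i$ \emph{loses} if her rank is smaller than that of $j$, or if both have the same finite rank $n\not\equiv i\pmod2$. Let $m$ be the largest early time among $t_1,t_2$, with $m=0$ if there is none. Let $Q$ be the event that $t_3$ names $m$.

Racer $i$ gets $-1$ if $Q$ holds and she loses. Otherwise she gets
$$U^i=\begin{cases}0,&t_i\text{ early},\\2,&t_i\text{ names }t_3,\\1,&t_i\text{ late and not naming }t_3,\text{ and }t_j\wedge t_3\text{ early},\\-1,&\text{all three times late}.\end{cases}$$
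Player 3 gets
$$U^3=\begin{cases}2\cdot1_Q,&t_3\text{ late},\\1,&t_3\text{ and }t_1\wedge t_2\text{ early, and no racer names }t_3,\\-1,&\text{otherwise}.\end{cases}$$
Being early, naming, and $Q$ are all locally constant from the right. On $Q$, so is the identity of the loser. Hence the payoffs are jointly right continuous.

Suppose that there are $\eps$-equilibria with $\eps\to0$. Call an event \emph{negligible} if its probability tends to $0$.

\textbf{Step 1.} Suppose that player 3 stops in $(0,1)$ strictly before a racer. That racer gets $2$ by naming $t_3$, and at most $1$ otherwise. So she names $t_3$, except on a negligible event.

\textbf{Step 2.} Let $C=\{t_3>0,\ (t_1,t_2)\neq(0,0)\}$. This event is determined at time $0$. Consider the deviation in which, on $C$, player 3 waits until time $1$ and then names $m$ if $m>0$.

Where she was late, $m$ is unchanged, so she loses nothing. She gains $2$ if $m>0$ and $Q$ failed. Where she was early and both racers had stopped by $t_3$, she now gets $2$ instead of at most $1$. Where she was early and some racer had not stopped, Step 1 shows that she got $-1$, up to a negligible event, and she now gets at least $0$. Consequently, on $C$ and up to a negligible event, $t_3$ is late and $Q$ holds whenever $m>0$.

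\textbf{Step 3.} Let $B\subset C$ be the event that nobody stops at $0$. By Step 2, on $B$ and up to a negligible event, either all three are late, or $Q$ holds and the racers get $0$ and $-1$. So $U^1+U^2\leq-1$ there.

Let racer $i$ replace every positive initial plan by $1/(n+1)$, where $n\equiv i\pmod2$. This changes nothing off $B$. As $n\to\infty$, on $B$ she is first with probability tending to $1$. She then does not lose, and gets $0$. Hence $\E[U^i1_B]\geq-\eps$ for both racers, and $B$ is negligible.

\textbf{Step 4.} Let $p_k$ be the probability that player $k$ stops at $0$. Since $\PP(B)=\prod_k(1-p_k)$, some $p_k$ tends to $1$ along a subsequence.

Suppose that $p_3\to1$. On $\{t_3=0\}$, a racer gets $1$ if she is late and $0$ if she is early. So both racers are late, up to a negligible event. Then the expected payoff of player 3 tends to $-1$. But she gets $0$ by never stopping, a contradiction.

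Suppose instead that $p_1\to1$; the case $p_2\to1$ is the same. On $\{t_1=0\}$, racer 2 gets $1$ by never stopping, and at most $0$ if she is early. By Step 2, the event that she gets $2$ is negligible. So she is late, up to a negligible event. By Step 2 again, player 3 then gets $0$ on $\{t_3>0\}$, up to a negligible event, and she gets at most $1$ on $\{t_3=0\}$. Stopping at $0$ gives her an expected payoff tending to $1$. Hence $p_3\to1$, which we have excluded. \qed

\end{document}
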